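\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\Hy}{\mathcal{H}_{\mathcal{Y}}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\muh}{\widehat{\mu}_{\lambda,n}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{How Many Priors Can Kernel Bayesian Inference Serve?\\ Picard-Type Lower Bounds for Every Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Bayesian inference estimates a posterior embedding by weighted vector-valued regression. Song, Zhu and Ren proved consistency when the hidden variable has finitely many states, and later work obtained polynomial rates by assuming that the posterior is smooth relative to the kernel. We show that, for the Gaussian kernel, no identifiable likelihood satisfies such an assumption at more than a few priors. With $M$ states and a polynomially decaying ridge, at most $M$ priors can have a polynomial rate, and this number is attained. If the observations have Gaussian tails, then for every choice of ridge one of any two priors has risk at least $\exp(-C\sqrt{\log n}\log\log n)$, and one of any $M+1$ priors has risk at least $\exp(-C\sqrt{\log n})$. Both orders are attained. The lower bounds hold for each likelihood and each large sample size. The main tool is the Bloch--Cartan theorem on holomorphic maps that omit hyperplanes. We also derive consequences for posterior regularization and kernel filtering.
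\end{abstract}

\section{Introduction}

Kernel Bayes' rule~\cite{fsg} performs Bayesian updates on embeddings of distributions in a reproducing kernel Hilbert space (RKHS). The likelihood is represented by one training sample, which is then reused with many priors. In filtering, for example, each time step brings a new prior. Building on~\cite{grune}, Song, Zhu and Ren~\cite{szr} wrote the update as a ridge regression in which the prior enters through thresholded weights. They proved consistency for finite state spaces, added a posterior regularizer, and ran the resulting filter with Gaussian kernels whose bandwidths were median distances.

Their theorem gives no rate. Polynomial rates are known for this estimator~\cite{xu} and for closely related regressions under target shift~\cite{gogo,liuguo}. These results assume a source condition on the posterior \emph{under the prior at hand}. They do not address whether the condition can survive a change of prior.

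We show that for the Gaussian kernel it almost never can. The reason is easy to see with two states. If $\ell(x)$ is the likelihood ratio and $t$ is the prior odds, the posterior probability is $t\ell/(1+t\ell)$. Functions in the Gaussian RKHS are entire, and this posterior is entire only if $\ell$ omits the complex value $-1/t$. By Picard's theorem, a nonconstant $\ell$ omits at most two values. We turn this observation into lower bounds that cover any number of states, assume no regularity of the likelihood, and hold at every large sample size. Table~\ref{tab} gives the resulting classification.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Finite set $S$ of priors & Compact support, $\lambda\ge n^{-b}$ & Gaussian tails, any $\lambda>0$\\
\midrule
One prior & $n^{-\Omega(1)}$ & $n^{-\Omega(1)}$\\
Linearly independent, $|S|\ge2$ & $n^{-\Omega(1)}$ & $\exp(-\Theta(\sqrt{\log n}\log\log n))$\\
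Linearly dependent & $\exp(-\Theta(\log n/\log\log n))$ & $\exp(-\Theta(\sqrt{\log n}))$\\
\bottomrule
\end{tabular}
\caption{Expected risk at the worst prior in $S$, for a fixed Gaussian kernel and the best ridge for each prior ($b\ge1/4$ is fixed). The lower bounds hold for every identifiable likelihood, with constants depending on it. The upper bounds hold for the likelihoods in Section~\ref{sec:ex}.}\label{tab}
\end{table}

Two kinds of negative results precede ours. First, constants do not belong to the Gaussian RKHS, so the exact membership assumptions of kernel Bayes' rule can fail~\cite{fsg,johno}. This does not prevent polynomial rates, as the first row of the table shows. Second, a fixed Gaussian kernel gives logarithmic rates for targets of finite smoothness~\cite{smale,vv}, which is remedied by shrinking the bandwidth~\cite{eberts}. Those lower bounds assume that the target is rough. Ours show that no choice of likelihood, however smooth, avoids a slow rate.

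\section{Preliminaries}

\subsection{Posterior embeddings as regressors}

Observations lie in $\R^d$, and the likelihood $p(x\mid y)$ is a Lebesgue density in $x$. The state space $\YY$ carries a bounded kernel $k_\YY$ with feature map $\psi$ and separable RKHS $\Hy$. A prior $\Pi$ has \emph{evidence} $m_\Pi(x)=\int p(x\mid y)\,d\Pi(y)$ and posterior embedding $\mu^\Pi(x)=\E^\Pi[\psi(Y)\mid X=x]$. Let $k$ be a kernel on $\R^d$ with RKHS $\Hk$. As in~\cite{szr}, estimates are taken from $\HK=\Hk\otimes\Hy$. The excess of their objective $\mathcal E_s$ over its value at $\mu^\Pi$, and the least excess possible at a given norm, are
\[
R_\Pi[\mu]=\int\norm{\mu(x)-\mu^\Pi(x)}_{\Hy}^2\,m_\Pi(x)\,dx,
\qquad
\A_\Pi(N)=\inf_{\norm{\mu}_{\HK}\le N}R_\Pi[\mu].
\]
A source condition of any positive order implies $\A_\Pi(N)=O(N^{-c})$ for some $c>0$, by spectral truncation.

We call a set of priors \emph{comparable} if $d\Pi/d\Pi'$ exists and belongs to $\Hy$ for any two distinct members. Bayes' formula then gives
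\begin{equation}\label{eq:ratio}
m_\Pi(x)/m_{\Pi'}(x)=\ip{d\Pi/d\Pi',\ \mu^{\Pi'}(x)}_{\Hy}.
\end{equation}
So the ratio of two evidences is bounded above and below. It is a linear functional of one posterior embedding, and its reciprocal is a linear functional of the other.

By the \emph{finite model} we mean the following setting. We have $\YY=\{1,\dots,M\}$ with $M\ge2$, the kernel $k_\YY$ is strictly positive definite, and the densities $p_y=p(\cdot\mid y)$ are linearly independent (identifiability). Priors have full support. Hence all priors are comparable, and distinct priors have distinct evidences. The pairs $(x_i,y_i)_{i\le n}$ are i.i.d.\ with likelihood $p$ and a label distribution of full support. The estimator of~\cite{szr} is
\[
\muh=\operatorname*{arg\,min}_{\mu\in\HK}\ \sum_{i=1}^n\max(\beta_i,0)\norm{\psi(y_i)-\mu(x_i)}^2+\lambda\norm{\mu}^2,
\qquad
\beta=(G_Y+n\lambda' I)^{-1}\big(\E_\Pi k_\YY(y_i,Y)\big)_{i\le n},
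\]
where $G_Y$ is the Gram matrix of the labels. We take $0<\lambda'\le n^{-1/2}$. The following routine estimate connects the risk to $\A_\Pi$.

\begin{proposition}[Proof in Appendix]\label{prop:est}
In the finite model with $k(x,x)\le1$, every sample satisfies $R_\Pi[\muh]\ge\A_\Pi(C\lambda^{-1/2})$. For $\lambda\le1$, $N>0$ and large $n$,
\[
\E R_\Pi[\muh]\le2\A_\Pi(N)+2\lambda N^2+C/(n\lambda^3).
\]
The constant $C$ does not depend on $k$.
\end{proposition}

\subsection{Analytic kernels}

Let $T_h=\{z\in\C^d:|\operatorname{Im}z|<h\}$. Define $G(h)\in[1,\infty]$ as the least constant such that each $f\in\Hk$ extends holomorphically to $T_h$ with $|f|\le G(h)\norm f$. For a stationary kernel whose spectral measure $\Lambda$ has mass one, Cauchy--Schwarz gives $G(h)^2\le\sup_{|v|\le h}\int e^{2\ip{v,\xi}}d\Lambda(\xi)$. In particular,
\[
G(h)\le e^{h^2/\sigma^2}\quad\text{for the Gaussian kernel }k(x,x')=e^{-|x-x'|^2/2\sigma^2}.
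\]
We call $k$ \emph{entire} if $G(h)<\infty$ for all $h$. Band-limited kernels and finite Gaussian spectral mixtures are further examples.

\subsection{The Bloch--Cartan theorem}

For $q\ge2$ let
\[
\Omega=\Big\{g\in\C^q:\sum_jg_j=1,\ \ g_j\ne0\text{ for all }j\Big\}.
\]
This is the complement of $q+1$ hyperplanes in general position in projective $(q-1)$-space. Its \emph{diagonal} $\Delta$ consists of the points at which some nonempty subsum of the $g_j$ vanishes. The Kobayashi pseudodistance of a complex manifold is continuous and is not increased by holomorphic maps. In the ball of radius $R$, its value at two fixed points tends to $0$ as $R\to\infty$. We use the following extension of Picard's theorem.

\begin{theorem}[Bloch~\cite{bloch}, Cartan~\cite{cartan}; in this form~\cite{kk} and {\cite[\S3.10]{koba}}]\label{thm:bc}
The Kobayashi pseudodistance of $\Omega$ is positive between any two distinct points of $\Omega\setminus\Delta$.
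\end{theorem}

\section{Lower bounds for posterior embeddings}

We use two tail conditions, each required to hold for some $\theta>0$ and $c>0$:
\begin{itemize}
\item[(T)] $m_\Pi(x)\ge ce^{-\theta|x|^2}$ for all $x$;
\item[(G)] $ce^{-\theta|x|^2}\le p(x\mid y)\le c^{-1}e^{-|x|^2/\theta}$ for all $x$ and $y$.
\end{itemize}
If (T) holds for one member of a comparable set, it holds for all of them.

\subsection{Linearly dependent priors}

The first bound allows any state space and any kernel.

\begin{theorem}[Proof in Appendix]\label{thm:main}
Let $S$ be a finite comparable set of priors whose evidences are distinct and linearly dependent. There is $C>1$, independent of $k$, such that for all $N\ge1$ and $h\ge C$,
\begin{equation}\label{eq:a}
\max_{\Pi\in S}\A_\Pi(N)\ge\exp\Big(-C\,\frac{\log(hNG(h))}{\log h}\Big).
\end{equation}
Under {\rm(T)} we also have
\begin{equation}\label{eq:b}
\max_{\Pi\in S}\A_\Pi(N)\ge\exp\Big(-C\,\frac{\log(NG(h))+h^2}{h}\Big).
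\end{equation}
Each prior may use its own kernel, provided that $G$ is replaced by the maximum over these kernels.
\end{theorem}

In the finite model the hypothesis holds for every linearly dependent set of priors, and thus for any $M+1$ priors. Taking $h$ large and fixed in \eqref{eq:a} gives part (i) below. Taking $h=\sqrt{\log N}$ and using Proposition~\ref{prop:est} gives part (ii).

\begin{corollary}\label{cor:rates}
Consider the finite model.
\begin{itemize}
\item[(i)] The priors for which some entire kernel gives $\A_\Pi(N)=N^{-\Omega(1)}$ are linearly independent. In particular, at most $M$ priors satisfy a source condition of positive order for an entire kernel.
\item[(ii)] Fix a Gaussian kernel, $b>0$, and a finite linearly dependent set $S$. For all large $n$, all samples and all ridges $\lambda\ge n^{-b}$, which may depend on the prior and the data,
\[
\max_{\Pi\in S}R_\Pi[\muh]\ge\exp(-C\log n/\log\log n).
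\]
Under {\rm(T)} the right side can be replaced by $\exp(-C\sqrt{\log n})$.
\end{itemize}
\end{corollary}

The constant in Theorem~\ref{thm:main} does not depend on the kernel. Part (ii) therefore also covers data-dependent bandwidths that stay bounded below, as the median distance eventually does. More generally, take $h=\min(\sigma_n,1)\sqrt{\log n}$ in \eqref{eq:a}. This shows that, with $\lambda\ge n^{-b}$, a polynomial rate on $S$ requires $\sigma_n=O(1/\sqrt{\log n})$.

\subsection{Two priors}

When the observations fill $\R^d$, a slightly weaker bound already holds for two priors. It uses the boundedness of the ratio \eqref{eq:ratio} on the whole space.

\begin{theorem}[Proof in Appendix]\label{thm:two}
Fix a Gaussian kernel. Let $\Pi,\Pi'$ be comparable priors with distinct evidences satisfying {\rm(T)}. There is $C$ such that for all large $N$,
\[
\max\{\A_\Pi(N),\A_{\Pi'}(N)\}\ge\exp\big(-C\sqrt{\log N}\,\log\log N\big).
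\]
\end{theorem}

Thus, under (T), a source condition for the training distribution rules one out for every comparable prior that changes the evidence.

\subsection{Very small ridges}

The bounds so far leave open a ridge that decays faster than every power of $n$. With Gaussian tails, such a ridge makes the estimator unstable just outside the range of the data.

\begin{theorem}[Proof in Appendix]\label{thm:ridge}
Consider the finite model under {\rm(G)}, with a fixed Gaussian kernel and a fixed prior $\Pi$. There is $b$ such that for all large $n$ and all $0<\lambda<n^{-b}$, we have $\E R_\Pi[\muh]>1$.
\end{theorem}

Together with Proposition~\ref{prop:est}, this gives
\[
\inf_{\lambda>0}\E R_\Pi[\muh]\ge\min\{1,\A_\Pi(Cn^{b/2})\}.
\]
Theorems~\ref{thm:main} and~\ref{thm:two} now yield the lower bounds in the last column of Table~\ref{tab}. In particular, reaching expected risk $\epsilon$ at $M+1$ priors takes $\exp(\Omega(\log^2(1/\epsilon)))$ samples, even if each ridge is chosen with knowledge of the likelihood.

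\section{Posterior regularization and filtering}

Theorems~\ref{thm:main} and~\ref{thm:two} constrain every element of $\HK$ of polynomial norm, however it was computed. The kRegBayes objective of~\cite{szr} adds penalties $\delta\norm{\mu(\tilde x_j)-\nu_j}^2$, where each $\nu_j$ embeds a target distribution. With $J$ penalties, comparison with $\mu=0$ bounds the squared norm of the minimizer by $C(1+\delta J)/\lambda$. Hence Corollary~\ref{cor:rates}(ii) holds for kRegBayes whenever $\delta J\le n^{O(1)}$. This is true even if the targets are the exact posteriors. The corollary also holds for the squared regularization of~\cite{fsg}, because $|t|/(t^2+\lambda)\le1/(2\sqrt\lambda)$.

In a filter, the update at time $t$ is a function $x_t\mapsto\widehat\mu(x_t)$ in $\HK$. Given the training data and the past observations, its mean squared error is $R_{\Pi_t}[\widehat\mu]$, where $\Pi_t$ is the true law of $Y_t$ given $X_1,\dots,X_{t-1}$. A filter cannot stay at the exceptional priors.

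\begin{corollary}[Proof in Appendix]\label{cor:filter}
Consider a hidden Markov model with emissions as in the finite model, an initial law of full support, and an invertible transition matrix with positive entries. Fix a Gaussian kernel. Put $w(N)=\log N/\log\log N$, or $w(N)=\sqrt{\log N}$ under {\rm(T)}. For each $t\ge2$,
\[
\lim_{u\to\infty}\limsup_{N\to\infty}\ \Pr\big(\A_{\Pi_t}(N)<e^{-u\,w(N)}\big)=0.
\]
\end{corollary}

\section{Examples attaining the bounds}\label{sec:ex}

Let $m_0$ be either the uniform density on $[-1,1]^d$ or the standard Gaussian density. Write $x^{(1)}$ for the first coordinate of $x$. Each family below consists of linearly independent densities, and it satisfies (G) when $m_0$ is Gaussian.

\paragraph{One prior}
Given $\Pi$, put $s_y(x)=\sin(yx^{(1)})-\frac1M\sum_{y'}\sin(y'x^{(1)})$. For small $\delta>0$ let $p_y=m_0\,(1+\delta s_y/\Pi(y))$. The posterior probabilities are $\Pi(y)+\delta s_y$.

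\paragraph{Linearly independent priors}
Extend the given priors to linearly independent priors $\Pi_1,\dots,\Pi_M$, and let $\mathbf P$ be the matrix with these rows. Put $\varphi(x)=x^{(1)}$ in the uniform case and $\varphi(x)=\cos x^{(1)}$ in the Gaussian case. Define densities $m_j\propto m_0e^{\delta j\varphi}$ and set $(p_y)_y=\mathbf P^{-1}(m_j)_j$. The rows of $\mathbf P^{-1}$ sum to one. Hence each $p_y$ integrates to one, and $p_y/m_0\to1$ uniformly as $\delta\to0$. For small $\delta$ we obtain a likelihood under which $\Pi_j$ has evidence $m_j$. Its posterior probabilities are linear combinations of the functions $e^{\delta(i-j)\varphi}$.

\paragraph{All priors}
Let $p_y\propto m_0e^{\ip{a_y,x}}$ with distinct $a_y$. In the Gaussian case this is $\mathcal N(a_y,I)$.

\begin{theorem}[Proof in Appendix]\label{thm:upper}
Fix a Gaussian kernel and let $L=\log N$. For some $c>0$ and all large $N$, the designated priors of each example satisfy $\A_\Pi(N)\le e^{-cw}$, where $w$ is as follows.
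\begin{center}
\begin{tabular}{lccc}
 & One prior & Independent priors & All priors\\
\midrule
Uniform $m_0$ & $L$ & $L$ & $L/\log L$\\
Gaussian $m_0$ & $L$ & $\sqrt L\log L$ & $\sqrt L$
\end{tabular}
\end{center}
In the last example, the bandwidth $\sigma=L^{-1/2}$ gives $w=L$.
\end{theorem}

Proposition~\ref{prop:est} with $\lambda=n^{-1/4}$ and $N=n^{1/16}$ now gives all upper bounds in Table~\ref{tab}. It also shows that the bandwidth threshold $1/\sqrt{\log n}$ is sharp.

When the tails are heavier than Gaussian, we can identify the best constant at the worst prior. Among likelihoods whose log-ratios have a given maximal slope, the multinomial logistic ones are the easiest.

\begin{theorem}[Proof in Appendix]\label{thm:const}
Consider the finite model with the Gaussian kernel of bandwidth $\sigma$. Suppose that {\rm(T)} holds for every $\theta>0$, with $c$ depending on $\theta$. Let $s\in(0,\infty]$ be the least number such that each $\log(p_y/p_{y'})$ agrees almost everywhere with an $s$-Lipschitz function, with $s=\infty$ if there is none. Then
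\[
\inf_\Pi\ \liminf_{N\to\infty}\frac{\log(1/\A_\Pi(N))}{\sqrt{\log N}}\le\frac{4\pi}{\sigma s}.
\]
Equality holds if all $\log(p_y/p_{y'})$ are affine and the evidence has a finite exponential moment.
\end{theorem}

The equality case occurs, for instance, when $p_y(x)\propto e^{-|x|}e^{\ip{a_y,x}}/\sum_{y'}e^{\ip{a_{y'},x}}$.

\section{Conclusions}

With a fixed Gaussian kernel, the best rate that kernel Bayesian inference can have on a set of priors is determined by whether the set is a singleton, a larger independent set, or a dependent set. The obstruction comes from analyticity. On a cube, a Sobolev space of order above $d/2$ is closed under products and under reciprocals of positive functions. It therefore contains the posterior probabilities either for all priors or for none.

Our results have three limitations. The constants in Theorems~\ref{thm:main} and~\ref{thm:two} are not explicit. For compactly supported observations we do not treat ridges below every power of $n$. Finally, the bounds concern estimates in $\HK$, and do not cover nonlinear transformations of them.

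\appendix
\section{Appendix}

\subsection{Analytic tools}

Write $B_R=\{z\in\C^d:|z|<R\}$ and $z\cdot z=\sum_jz_j^2$, and let $\norm F_U$ be the supremum of $|F|$ on $U$. Constants $c,C$ may change from line to line. We use three classical inequalities for a real polynomial $P$ of degree at most $D$ and a cube $Q\subset\R^d$.
\begin{itemize}
\item Remez~\cite{bg}: $\norm P_Q\le(4d|Q|/|E|)^D\norm P_E$ for measurable $E\subset Q$.
\item Bernstein--Walsh: $\norm P_{B_R}\le C(Q,R)^D\norm P_Q$.
\item Markov and Bernstein, in one variable: $|P'(t)|\le\min\{D^2,D/\sqrt{1-t^2}\}\norm P_{[-1,1]}$ for $|t|\le1$.
\end{itemize}
The Gaussian RKHS has squared norm $C_d\sigma^{-d}\int|\widehat f(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi$. The functions $x^\alpha e^{-|x|^2/2\sigma^2}/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of it~\cite{shs}. The first lemma records two standard estimates for analytic continuation.

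\begin{lemma}\label{lem:cont}
{\rm(i)} Let $E\subset\R^d\cap B_R$ have positive measure. There is $C=C(E,R)$ such that for all integers $D\ge1$, all $\rho\ge2R$ and all $F$ holomorphic on $B_\rho$,
\[
\norm F_{B_R}\le C^D\Big(\int_E|F|+\rho^{-D}\norm F_{B_\rho}\Big).
\]
{\rm(ii)} Let $F$ be bounded and holomorphic on $T_h$, and put $I_F(v)=\int|F(x+iv)|e^{-\theta|x|^2}dx$. For $|v|<h$ and $R+1<h$,
\[
I_F(v)\le I_F(0)^{1-|v|/h}\big(Ce^{\theta h^2}\norm F_{T_h}\big)^{|v|/h},
\qquad
\norm F_{B_R}\le Ce^{\theta(R+1)^2}\sup_{|v|\le R+1}I_F(v),
\]
where $C=C(\theta,d)$.
\end{lemma}

\begin{proof}
(i) Let $P$ be the Taylor polynomial of $F$ of degree less than $D$. Cauchy's estimate on complex lines through $0$ gives
\begin{equation}\label{eq:taylor}
\norm{F-P}_{B_R}\le2(R/\rho)^D\norm F_{B_\rho}.
\end{equation}
On at least half of $E$ we have $|P|\le2|E|^{-1}\int_E|P|$. Apply the Remez and Bernstein--Walsh inequalities to the real and imaginary parts of $P$ on $\R^d$. This gives $\norm P_{B_R}\le C^D\int_E|P|$, and the claim follows from \eqref{eq:taylor}.

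(ii) Put $\widetilde F(z)=F(z)e^{-\theta z\cdot z}$ and take a measurable $\phi$ with $|\phi|\le1$. The function $\zeta\mapsto\int\widetilde F(x+\zeta v/|v|)\phi(x)\,dx$ is holomorphic for $|\operatorname{Im}\zeta|<h$. It is bounded there by $Ce^{\theta h^2}\norm F_{T_h}$, and on the real axis by $I_F(0)$. Apply the three-lines theorem at $\zeta=i|v|$ and optimize over $\phi$. The second inequality is the mean value inequality on complex unit balls.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $m$ be a probability density, let $h_l\to\infty$, and let $A_l\ge1$. Put
\[
w_l=\frac{\log(h_lA_l)}{\log h_l},
\qquad\text{or, if $m$ satisfies {\rm(T)},}\qquad
w_l=\frac{\log A_l+h_l^2}{h_l}.
\]
Let $F_l$ be holomorphic on $T_{h_l}$ with $|F_l|\le CA_l^2$ and $\int|F_l|m\le C$. Suppose that $\int_E|F_l|m\le C\epsilon_l$ on a fixed set $E$ of positive $m$-measure, where $\log(1/\epsilon_l)/w_l\to\infty$. Then $F_l\to0$ uniformly on every $B_R$.
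\end{lemma}

\begin{proof}
Shrink $E$ so that it is bounded and $m\ge c$ on it. For large $l$ we have $w_l\ge1$. We first show that for each fixed $\rho$,
\[
\norm{F_l}_{B_\rho}\le e^{C_\rho w_l}\quad\text{for large }l.
\]
For the first choice of $w_l$, use Lemma~\ref{lem:cont}(i) with outer radius $h_l$ and $D=\lceil2w_l\rceil$, so that $h_l^{-D}A_l^2\le1$. For the second choice, use Lemma~\ref{lem:cont}(ii) with $I_{F_l}(0)\le C$.

Now fix $R$ with $E\subset B_R$ and let $C_1=C(E,R)$. Apply Lemma~\ref{lem:cont}(i) with $\rho=\max(2R,eC_1)$ and $D=\lceil(w_l\log(1/\epsilon_l))^{1/2}\rceil$. We obtain
\[
\norm{F_l}_{B_R}\le CC_1^D\epsilon_l+e^{-D+C_\rho w_l}\to0.\qedhere
\]
\end{proof}

The next lemma is a weighted version of the usual Fourier truncation argument; compare~\cite{vv}.

\begin{lemma}\label{lem:approx}
Let the density $m$ have a finite exponential moment. Let $g$ be holomorphic on $T_h$ with $g(\R^d)\subset[0,1]$, and let $W\ge\max(1,1/h)$. The Gaussian RKHS of bandwidth $\sigma$ contains an $f$ with
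\[
\norm f\le C\sigma^{-d/2}W^de^{\sigma^2W^2/4},
\qquad
\norm{f-g}_{L^2(m)}\le Ce^{-cW^2}+CW^{3d}e^{h^2-hW}\norm g_{T_h},
\]
where $c$ and $C$ depend only on $m$ and $d$.
\end{lemma}

\begin{proof}
Put $\chi(z)=\pi^{-d/2}\int_{|u|\le W^2}e^{-(z-u)\cdot(z-u)}du$. On $\R^d$ we have $0\le\chi\le1$ and $\norm{1-\chi}_{L^2(m)}\le Ce^{-cW^2}$. Also $\int|\chi(x+iv)|dx\le CW^{2d}e^{|v|^2}$. Shifting the contour therefore gives
\[
|\widehat{g\chi}(\xi)|\le CW^{2d}e^{h^2-h|\xi|}\norm g_{T_h}.
\]
Define $f$ by $\widehat f=\widehat{g\chi}\,1_{|\xi|\le W}$. Integrating the last display over $|\xi|>W$ bounds $\sup|f-g\chi|$ as required. The norm bound follows from Plancherel's theorem and $\int(g\chi)^2\le CW^{2d}$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $\sigma=1$ and $n\ge2$. Let $g$ be a linear combination of at most $n$ functions $k(x_j,\cdot)$ with $|x_j|\le n$. For each unit vector $a$, the product $\ip{a,\cdot}g$ lies in $\Hk$ and has norm at most $2n^2\norm g$.
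\end{lemma}

\begin{proof}
Multiplication by $e^{|x|^2/2}$ maps $\Hk$ isometrically onto the space with orthonormal basis $x^\alpha/\sqrt{\alpha!}$. In that space, multiplication $Z$ by $\ip{a,x}$ is adjoint to the derivative $\partial_a$, and $\norm{ZF}^2=\norm F^2+\norm{\partial_aF}^2$.

We may assume that the $x_j$ are distinct. Apply Gram--Schmidt to the functions $e^{\ip{x_j,\cdot}}$ to get $F_1,F_2,\dots$. Their span is invariant under $\partial_a$. The matrix $b_{ij}=\ip{F_i,\partial_aF_j}$ is upper triangular, with diagonal entries $\ip{a,x_j}$. By Bessel's inequality,
\[
\sum_jb_{ij}^2\le\norm{ZF_i}^2=1+\sum_jb_{ji}^2.
\]
Summing over $i\le t$ and cancelling common terms gives $\sum_{i\le t<j}b_{ij}^2\le t$. Hence every entry is at most $n$ in absolute value. So $\partial_a$ has norm at most $n^2$ on the span, and the claim follows.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
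Let $n_y$ be the label counts, and let $\mathbf K$ be the $M\times M$ matrix of $k_\YY$. Then $\beta_i=b_{y_i}/n_{y_i}$, where $b$ is supported on the observed labels and satisfies
\[
(\mathbf Kb)_y+(n\lambda'/n_y)b_y=(\mathbf K\Pi)_y
\]
at each of them. Since $\mathbf K$ is positive definite, $|b|\le C$. Comparing the objective with its value at $0$ gives $\lambda\norm\muh^2\le C$, which proves the first claim.

Call the labels \emph{regular} if all $n_y\ge cn$. For small $c$ this fails with probability at most $Ce^{-cn}$. For regular labels, $b=\Pi+O(n^{-1/2})$, so $\beta_i\asymp1/n$ for large $n$. Write $k_x=k(x,\cdot)$ and put
\[
\widehat T=\sum_i\beta_ik_{x_i}\otimes k_{x_i},\qquad \widehat v=\sum_i\beta_ik_{x_i}\otimes\psi(y_i).
\]
Let $T,v$ be their population versions under $\Pi$. Given regular labels, $\widehat T-T$ and $\widehat v-v$ have mean squared Hilbert--Schmidt norm $O(1/n)$.

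The function $\mu_\lambda=(T+\lambda)^{-1}v$ minimizes $R_\Pi[\mu]+\lambda\norm\mu^2$. Hence $R_\Pi[\mu_\lambda]\le\A_\Pi(N)+\lambda N^2$ and $\norm{\mu_\lambda}^2\le C/\lambda$. The difference
\[
\muh-\mu_\lambda=(\widehat T+\lambda)^{-1}\big(\widehat v-v-(\widehat T-T)\mu_\lambda\big)
\]
thus has mean squared norm at most $C/(n\lambda^3)$. Finally, $R_\Pi[\muh]\le2R_\Pi[\mu_\lambda]+2\norm{\muh-\mu_\lambda}^2$, and irregular labels contribute at most $Ce^{-cn}/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\Pi_0,\dots,\Pi_q\in S$ whose evidences $m_0,\dots,m_q$ form a minimal dependent set. Distinct probability densities are not proportional, so $q\ge2$. We have $m_0=\sum_{j\ge1}c_jm_j$ with all $c_j\ne0$. Put $g_j=c_jm_j/m_0$. Then $g=(g_1,\dots,g_q)\in\Omega$ almost everywhere with respect to $m_0$, and $g$ is not almost everywhere constant. By minimality, no nonempty subsum of the $g_j$ vanishes almost everywhere.

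Suppose that \eqref{eq:a} or \eqref{eq:b} fails for every $C$. Taking $C=l$ gives kernels, radii $h_l\ge l$, and functions $\mu_{j,l}$ of norm at most $N_l$ with
\[
R_{\Pi_j}[\mu_{j,l}]\le\epsilon_l^2:=e^{-lw_l}.
\]
Here $w_l$ is the corresponding quantity of Lemma~\ref{lem:rigid}, with $A_l=N_lG(h_l)$. We suppress the index $l$ and define
\[
f_j=c_j\Big\langle\frac{d\Pi_j}{d\Pi_0},\mu_0\Big\rangle\ \ (j<q),
\qquad f_q=1-\sum_{j<q}f_j,
\qquad \tilde f_j=\frac1{c_j}\Big\langle\frac{d\Pi_0}{d\Pi_j},\mu_j\Big\rangle\ \ (j\le q).
\]
These functions are holomorphic on $T_h$ and bounded there by $CA$. By \eqref{eq:ratio}, and because the ratios of evidences are bounded,
\[
\norm{f_j-g_j}_{L^2(m_0)}+\norm{\tilde f_j-1/g_j}_{L^2(m_0)}\le C\epsilon.
\]
Passing to a subsequence, $f=(f_1,\dots,f_q)$ converges to $g$ almost everywhere.

\textbf{Step 1}: $f$ maps large balls into $\Omega$. Cauchy--Schwarz gives $\int|f_j\tilde f_j-1|m_0\le C\epsilon$. By Lemma~\ref{lem:rigid}, $f_j\tilde f_j\to1$ uniformly on each $B_R$. So for large $l$ no $f_j$ vanishes on $B_R$, and $f(B_R)\subset\Omega$.

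\textbf{Step 2}: $g\notin\Delta$ almost everywhere. Suppose that a subsum $\sum_{j\in J}g_j$ vanishes on a set $E$ of positive $m_0$-measure. Lemma~\ref{lem:rigid} applies to $\sum_{j\in J}f_j$ and shows that it tends to $0$ everywhere. Then $\sum_{j\in J}g_j=0$ almost everywhere, which was excluded.

\textbf{Step 3}: the contradiction. Choose two points $x,x'$ at which $f\to g$ and such that $g(x),g(x')$ are distinct points of $\Omega\setminus\Delta$. By Step 1, for every large $R$ the Kobayashi pseudodistances satisfy
\[
d_\Omega(g(x),g(x'))=\lim_ld_\Omega(f(x),f(x'))\le d_{B_R}(x,x').
\]
The right side tends to $0$ as $R\to\infty$. This contradicts Theorem~\ref{thm:bc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $g=m_{\Pi'}/m_\Pi$, so that $c\le g\le C$ almost everywhere on $\R^d$. Suppose that the claim fails. By \eqref{eq:ratio}, along some sequence $L\to\infty$ there are $f,\tilde f\in\Hk$ of norm at most $Ce^L$ that approximate $g$ and $1/g$ within $\epsilon$ in $L^2(m_\Pi)$, where $\log(1/\epsilon)/(\sqrt L\log L)\to\infty$. Choose $t\to\infty$ so slowly that $t\le\log L$ and $\log(1/\epsilon)\ge t^2\sqrt L\log L$. Set $H=t\log L$ and $F=f\tilde f-1$.

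On $T_{\sqrt L}$, the functions $f$, $\tilde f$ and $F$ are bounded by $e^{CL}$. By (T), we have $I_F(0)\le C\epsilon$ and $I_f(0)+I_{\tilde f}(0)\le C$. For large $L$, Lemma~\ref{lem:cont}(ii) gives
\[
\norm F_{B_H}\le\epsilon^{1/2}e^{CH\sqrt L}\le\epsilon^{1/4},
\qquad
\norm f_{B_H}+\norm{\tilde f}_{B_H}\le e^{CH\sqrt L}\le e^L/2.
\]
So $e^{-L}\le|f|\le e^L$ on $B_H$. On the real part of $B_H$, the function $f$ has constant sign and approximates $g$, so it is positive. Thus $q=\log f$ is holomorphic on $B_H$, is real at real points, and satisfies $|\operatorname{Re}q|\le L$. The Borel--Carath\'eodory inequality on complex lines through $0$ gives $\norm q_{B_{H/2}}\le5L$.

Next we use $|\log u|\le|u-1|+|1/u-1|$ with $u=f/g$, together with $1/f=\tilde f/(1+F)$. By (T),
\[
\norm{q-\log g}_{L^2(\{|x|<H\},\,dx)}\le Ce^{\theta H^2/2}\epsilon+CH^{d/2}\epsilon^{1/4}\to0.
\]
Let $\phi$ be a continuous probability density supported in the real unit ball. Then $q*\phi$ is bounded by $5L$ on $B_{H/3}$. On the real part of that ball it differs uniformly by $o(1)$ from the bounded function $(\log g)*\phi$.

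Fix a real unit vector $a$. Let $P$ be the Taylor polynomial of $\zeta\mapsto(q*\phi)(\zeta a)$ of degree $D=\lceil2\log_2L\rceil$. Its error on $|\zeta|\le H/6$ is at most $5/L$, so $|P|\le C$ on $[-H/6,H/6]$. Bernstein's inequality gives $|P'|\le CD/H\le C/t\to0$ on $[-H/12,H/12]$. Hence $(\log g)*\phi$ is constant on the line $\R a$. Since $a$ and $\phi$ are arbitrary, $g$ is constant almost everywhere. Then $m_\Pi=m_{\Pi'}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Rescale so that $\sigma=1$. If the claim fails, there is a sequence of sample sizes and ridges with $\log(1/\lambda)/\log n\to\infty$ and expected risk at most $1$. For each large $n$ in the sequence, fix regular labels under which the conditional risk is at most $2$. Order them so that $y_1=1$ and $y_2=2$. The weights $\beta_i\asymp1/n$ are now deterministic, and the points $x_i\sim p_{y_i}$ are independent.

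Call a sequence of random variables $Z_n$ \emph{tame} if for every $a$ there is $C$ such that $\Pr(|Z_n|>n^C)\le n^{-a}$ for large $n$. Sums and products of tame sequences are tame. Tameness is also preserved when the law of one independent point is changed from $p_y$ to $p_{y'}$. Indeed, by (G), for each $a$ the ratio $p_{y'}/p_y$ is at most $n^{C_a}$ outside a set of $p_{y'}$-probability $n^{-a}$.

Let $u_i=1_{\{y_i=1\}}$. For an index set $S$ define
\[
V_S=\lambda+\sum_{i\in S}\beta_ik_{x_i}\otimes k_{x_i},\qquad
f_S=V_S^{-1}\sum_{i\in S}\beta_iu_ik_{x_i},\qquad
\kappa_S(x,x')=\ip{k_x,V_S^{-1}k_{x'}}.
\]
For $i\notin S$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:update}
f_{S\cup i}(x')=f_S(x')+(u_i-f_S(x_i))\,\gamma_{S,i}(x',x_i),
\qquad
\gamma_{S,i}(x',x)=\frac{\kappa_S(x',x)}{\kappa_S(x,x)+1/\beta_i}.
\end{equation}
Let $x'$ be an independent test point drawn from any $p_y$. The function $f_{\{1,\dots,n\}}$ is a fixed linear functional of $\muh$. So $f_{\{1,\dots,n\}}(x')$ has bounded second moment and is tame.

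\textbf{Step 1}: a correlation bound. Let $|S|<n$. Suppose that $x\ne x'$, and that $x$, $x'$ and all $x_j$ with $j\in S$ have norm at most $n$. We claim that
\begin{equation}\label{eq:corr}
1-\frac{\kappa_S(x,x')^2}{\kappa_S(x,x)\kappa_S(x',x')}\ge n^{-C}|x-x'|^2.
\end{equation}
The kernel $\kappa_S$ is reproducing for the norm $\norm F_S^2=\lambda\norm F^2+\sum_{j\in S}\beta_jF(x_j)^2$. Hence the left side of \eqref{eq:corr} is the supremum of $F(x)^2/(\kappa_S(x,x)\norm F_S^2)$ over all $F\neq0$ with $F(x')=0$. Take
\[
F=\ip{\cdot-x',a}\,\kappa_S(\cdot,x),\qquad a=(x-x')/|x-x'|.
\]
Then $F(x)=|x-x'|\kappa_S(x,x)$. The function $\kappa_S(\cdot,x)$ lies in the span of $k_x$ and the $k_{x_j}$. So Lemma~\ref{lem:mult} gives $\norm F_S^2\le n^C\kappa_S(x,x)$, which proves \eqref{eq:corr}.

\textbf{Step 2}: if $f_{S\cup i}(x')$ is tame, so is $f_S(x')$. Draw $x'$ from $p_{y_i}$. Put $v=f_S-u_i$, $\gamma=\gamma_{S,i}(x',x_i)$ and $\gamma'=\gamma_{S,i}(x_i,x')$. By \eqref{eq:update} and the symmetry between $x_i$ and $x'$, both
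\[
Z=v(x')-\gamma v(x_i)\qquad\text{and}\qquad Z'=v(x_i)-\gamma'v(x')
\]
are tame. The densities are bounded, so $1/|x_i-x'|$ is tame. With \eqref{eq:corr} and the tail bound in (G), this shows that $1/(1-\gamma\gamma')$ is tame. Moreover,
\[
(1-\gamma\gamma')v(x')=Z+\gamma Z',\qquad(1-\gamma\gamma')v(x_i)=Z'+\gamma'Z.
\]
Since $0\le\gamma\gamma'<1$, one of $|\gamma|,|\gamma'|$ is at most $1$. Hence $\min(|v(x_i)|,|v(x')|)$ is tame. The two values are i.i.d.\ given $(x_j)_{j\in S}$. By Jensen's inequality, their minimum exceeds $t$ with probability at least $\Pr(|v(x')|>t)^2$. So $v(x')$ is tame.

\textbf{Step 3}: the smoothing weights are tame. Let $S'=\{3,\dots,n\}$. The ridge fit on $S'$ is linear in the responses. By \eqref{eq:update}, the coefficient of response $i$ at $x'$ is $\omega_i=\gamma_{S,i}(x',x_i)$, where $S=S'\setminus\{i\}$.

By Step 2, the values $f_S(x')$, $f_{S\cup1}(x')$ and $f_{S\cup2}(x')$ are tame. Hence $(u_j-f_S(x_j))\gamma_{S,j}(x',x_j)$ is tame for $j=1,2$. We may replace $x_j$ by $x_i$, since this changes the law of one independent point. We may also replace $\gamma_{S,j}$ by $\gamma_{S,i}$, since their ratio is bounded above and below. Thus $(1-f_S(x_i))\omega_i$ and $f_S(x_i)\omega_i$ are tame, and so is their sum $\omega_i$. The law of $\omega_i$ depends on $i$ only through $y_i$. A union bound shows that $\sum_{i\in S'}|\omega_i|$ is tame.

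\textbf{Step 4}: the smoothing weights are not tame. The idea, as in~\cite{ptk}, is that very accurate reproduction of analytic functions forces instability. Put $T=C_0\sqrt{\log n}$ and $Q=[-c_0T,c_0T]^d$, and fix a unit vector $a$. Consider the event that
\begin{itemize}
\item $|x_i|\le T$ for all $i\in S'$;
\item the points $x_i\in Q$ with $i\in S'$ form an $n^{-c}$-net of $Q$;
\item $|x'-3Ta|\le1$.
\end{itemize}
Choose $C_0$ large, and then $c_0$ so small that $Q\subset B_T$ and all $p_y\ge n^{-1/4}$ on $Q$. For small $c$, the first two conditions hold with probability tending to one. By (G), the whole event has probability at least $n^{-C}$. We work on this event.

Fix $J>8$ and let $g=k(JTa,\cdot)$. The residual of the ridge fit to the values $g(x_i)$ is $r=\lambda V_{S'}^{-1}g$. It satisfies
\[
\norm r\le1,\qquad\sum_{i\in S'}\beta_ir(x_i)^2\le\lambda,\qquad r(x')=g(x')-\sum_{i\in S'}\omega_ig(x_i).
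\]
Let $P$ be the Taylor polynomial of $r$ of degree less than $D=O(\log n)$. By \eqref{eq:taylor}, its error on $B_{4T}$ is at most $2e^{\rho^2T^2}(4/\rho)^D$ for each $\rho\ge8$. Markov's inequality and the net property give $\norm P_Q\le2\max_{i\in S'}|P(x_i)|$. After scaling by $T$, the Bernstein--Walsh inequality yields
\[
|r(x')|\le C_1^D\big(\sqrt{n\lambda}+e^{\rho^2T^2}\rho^{-D}\big),
\]
where $C_1$ does not depend on $\rho$ or $D$. Take $\rho=\max(8,eC_1)$, and let $D$ be an arbitrarily large fixed multiple of $\log n$. It follows that $|r(x')|$ decays faster than every power of $n$.

On the other hand, $g(x')\ge n^{-C_J}$ and $g(x')/g(x_i)\ge e^{(J-8)T^2}$ for all $i\in S'$. Therefore $\sum_i|\omega_i|\ge\frac12n^{(J-8)C_0^2}$ for large $n$. Since $J$ is arbitrary and the event does not depend on $J$, this contradicts Step 3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:filter}]
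Put $Z_N(\Pi)=\log(1/\A_\Pi(N))/w(N)$. Let $\eta(x)$ be the vector of posterior probabilities under the uniform prior.

Suppose first that $\eta$ is constant on a set of positive evidence measure. Every other posterior is then constant on that set. If $\limsup_NZ_N(\Pi)=\infty$, apply Lemma~\ref{lem:rigid} with $h=\sqrt{\log N}$ to the approximants of each posterior probability, minus its constant value. The lemma shows that the posterior is constant almost everywhere. This contradicts the linear independence of the $p_y$. So $\limsup_NZ_N(\Pi)<\infty$ for every $\Pi$, and the claim follows from Fatou's lemma.

Otherwise $\eta(X)$ has no atoms under any evidence. Given the earlier observations, $\Pi_t$ is an injective function of $\eta(X_{t-1})$, so $\Pi_t$ has no atoms either. Independent copies $\Pi^0,\dots,\Pi^M$ of $\Pi_t$ are then almost surely distinct. By Theorem~\ref{thm:main}, $Z=\limsup_N\min_jZ_N(\Pi^j)$ is almost surely finite. Hence
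\[
\limsup_N\Pr(Z_N(\Pi_t)>u)^{M+1}\le\Pr(Z\ge u),
\]
and the right side tends to $0$ as $u\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to approximate each posterior probability $g$. For fixed $\sigma$, the norm bound in Lemma~\ref{lem:approx} allows $W=(2-o(1))\sqrt L/\sigma$.

In the first example, $\norm g_{T_h}\le Ce^{Mh}$. Taking $h=W/2$ gives error $Ce^{-cW^2}$ for either $m_0$. In the second example with Gaussian $m_0$, we have $\norm g_{T_h}\le C\exp(Ce^h)$. Taking $h=\log W$ gives error $\exp(-(1-o(1))W\log W)$.

In the third example, let $s=\max|a_y-a_{y'}|$ and fix $h<\pi/s$. For $z\in T_h$, the arguments of the numbers $e^{\ip{a_y,z}}$ lie in an interval of length at most $sh<\pi$. So for all $b_y>0$,
\[
\Big|\sum_yb_ye^{\ip{a_y,z}}\Big|\ge\cos(sh/2)\sum_yb_y|e^{\ip{a_y,z}}|.
\]
Thus $\norm g_{T_h}\le1/\cos(sh/2)$ for every prior, and Lemma~\ref{lem:approx} gives
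\begin{equation}\label{eq:loglin}
\A_\Pi(N)\le\exp\big(-(4h-o(1))\sqrt L/\sigma\big).
\end{equation}
If instead $\sigma=L^{-1/2}$, we can take $W=L$ and obtain $\A_\Pi(N)\le e^{-cL}$.

Two entries remain, both with uniform $m_0$. Suppose that a polynomial $P$ of degree $D$ approximates $ge^{|x|^2/2\sigma^2}$ within $\epsilon\le1$ on the cube. By the Bernstein--Walsh inequality and Cauchy's estimate, its coefficients are at most $C^D$. The orthonormal basis above then shows that $Pe^{-|x|^2/2\sigma^2}$ has norm at most $(CD)^{D/2}$. This function approximates $g$ within $\epsilon$, and we may take $D\asymp L/\log L$.

In the third example, $ge^{|x|^2/2\sigma^2}$ is analytic near the cube, so its Chebyshev expansion gives $\epsilon\le e^{-cD}$. In the second example it is entire and bounded by $Ce^{C|z|^2}$. There \eqref{eq:taylor} with $\rho=\sqrt D$ gives $\epsilon\le(C/\sqrt D)^D\le e^{-cL}$.
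\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $h>0$, and suppose that the lower limit exceeds $4h/\sigma$ for every prior. We show that $s\le\pi/h$.

Fix a prior and one of its posterior probabilities $g$. For some $h'>h$ there are $f_l\in\Hk$ with $\norm{f_l}\le Ce^l$ and $\norm{f_l-g}_{L^2(m_\Pi)}\le Ce^{-2h'\sqrt l/\sigma}$. The difference $F_l=f_{l+1}-f_l$ is bounded by $Ce^{2l}$ on $T_{\sigma\sqrt l}$. For $|v|\le h$ and large $l$, Lemma~\ref{lem:cont}(ii) gives
\[
I_{F_l}(v)\le C_\theta\exp\Big(-\frac{\sqrt l}{\sigma}\big(2h'-(2+\theta\sigma^2)h\big)\Big).
\]
For small $\theta$ this is summable in $l$. So $f_l$ converges in $L^1_{\rm loc}(T_h)$, and hence locally uniformly. Thus $g$ agrees almost everywhere with a function holomorphic on $T_h$.

Let $\eta_y$ be the extended posterior probabilities for the uniform prior. By \eqref{eq:ratio} and the identity theorem, $\sum_y\Pi(y)\eta_y$ has a holomorphic reciprocal on $T_h$. It therefore has no zeros there, for every $\Pi$ of full support. By Hurwitz's theorem the same holds for priors on the boundary of the simplex. Consequently, no $\eta_y$ vanishes, and $\eta_y/\eta_{y'}$ omits $(-\infty,0]$.

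The principal logarithm of $\eta_y/\eta_{y'}$ maps $T_h$ into the strip $|\operatorname{Im}\zeta|<\pi$. It is real on $\R^d$, where it equals $\log(p_y/p_{y'})$ almost everywhere. Restrict it to the strips $\{x+\zeta a:|\operatorname{Im}\zeta|<h\}$, with $x$ real and $a$ a real unit vector. The Schwarz--Pick lemma bounds its derivative at $\zeta=0$ by $\pi/h$. Hence $s\le\pi/h$, which proves the inequality.

In the affine case, the proof of \eqref{eq:loglin} applies for every $h<\pi/s$ and gives equality.
\end{proof}

\end{document}
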